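# From Conservation to Global Convergence in Coupled Learning and Equilibrium Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that coupled learning (CL) converges globally in nonlinear circuits with any number of hidden nodes, outputs and training examples, provided the task has a nondegenerate solution that uses only elements attached to the inputs and outputs. This holds for every initialization, learning rate, nudge and order of presentation, with an explicit bound on the total error. In a linear circuit that contains a crossbar, the small-nudge CL flow reaches the least loss of any linear circuit on any dataset, while equilibrium propagation (EP) can be trapped. We also construct a single circuit of resistors and ideal diodes in which CL learns, to a prescribed accuracy, every map that a passive circuit can compute. The proofs turn the conservation of conductance mass into a perceptron argument.

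## 1. Introduction

Equilibrium propagation (EP) [1] and coupled learning (CL) [2] train a physical network by letting each element compare its own state in two equilibria. Circuits trained in this way have learned regression and classification tasks in the laboratory [3, 4]. The central theoretical question is when such training must succeed. The outputs depend implicitly on the parameters, the loss is not convex, and CL does not in general follow its gradient. Conductances can also reach zero, which may cut the outputs off from the inputs.

Global convergence is known for circuits without hidden nodes. When the outputs are clamped fully to their targets, the update descends a convex function. Huijzer, Chaffey, Besselink and van Waarde [5] proved this for linear circuits. Van Waarde, Scellier and Nguyen [6] proved it for nonlinear circuits with one training example. Both results restrict the learning rate.

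Hidden nodes destroy this convexity. In their presence, [6] gives convergence of a subsequence to a stationary point, which is a global minimum if it lies in the interior of the parameter set. McGinnis, Li and Mori [7] prove convergence in linear circuits that start close to a nondegenerate solution.

Our starting point is the work of McGinnis, Kline and Mori [8]. They showed that the small-nudge flows of EP and CL conserve the mass $\frac12\sum_e\kappa_e^2$ of the conductances. From this they deduced exponential convergence for one example on a crossbar, the circuit with one resistor for each input-output pair and nothing else. They asked whether training can disconnect a larger circuit, and whether the rule that lets vanished edges regrow is well defined. They also observed that a finite nudge drains the mass when the data are inconsistent. Further conserved quantities, and the effect of untrained elements, are studied in [9, 10].

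We show that control of the mass can replace convexity. Suppose some of the elements attached only to inputs and outputs could solve the task with parameters $\theta$. Then every error increases the inner product of $\theta$ with the current parameters, whatever the rest of the circuit is doing. The mass bounds this inner product, so the total error is finite (Theorem 3.3). The rest of the circuit may be any nonlinear network, and it is trained along with everything else. To our knowledge, this is the first convergence rate for physical learning with hidden nodes that holds from every initialization.

The argument also applies to tasks with no exact solution. Consider a linear circuit that contains a crossbar, such as a complete graph or a layered network with direct input-output edges. We prove that the CL flow exists for all time, never disconnects an output, and reaches the least loss attainable by any linear circuit (Theorem 4.4). EP, although it is exact gradient descent, does not have this property (Example 4.10). One missing crossbar edge can make both methods fail (Example 4.11).

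For nonlinear tasks, it was shown in [6] that resistive circuits approximate exactly the monotone, shift-equivariant maps. That theorem provides a circuit for each map. We construct one circuit, independent of the map, in which CL learns all of them (Theorem 4.6).

The pairing of a growing inner product with a controlled norm is Novikoff's proof of the perceptron theorem [11]. It also underlies Blackwell approachability and regret matching [12, 13, 14]. Brutzkus et al. [15] used it for neural networks on linearly separable data, and Shamir [16] showed that networks with a skip connection can be trained to match the best linear predictor. What is new here is that energy minimization supplies both halves of the argument for an implicitly defined circuit and an unmodified local rule.

**The paper is organized in the following way.** Section 2 describes the circuits and the learning rule. Section 3 proves a comparison inequality and derives global convergence from it. Section 4 applies the same idea to linear circuits (Subsection 4.1), to arbitrary passive maps (Subsection 4.2), and to finite nudging and circuit design (Subsection 4.3). Section 5 discusses what remains open.

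## 2. Mathematical Set-Up

A circuit has $N$ nodes, of which $I$ are inputs, $O$ are outputs and the rest are hidden. For node voltages $x\in\mathbb R^N$, we write $v=P^\top x$ for the inputs and $z=Q^\top x$ for the outputs. The norm $\|\cdot\|$ is Euclidean, also for matrices.

The voltage at node $a$ lies in a compact interval $X_a$, and $X=\prod_aX_a$. Inputs $v$ and targets $w$ lie in the corresponding intervals. The energy is

$$G(x;k)=G_0(x)+\sum_{e=1}^Mk_eG_e(x),\qquad k\in[0,\infty)^M. \tag{2.1}$$

Each $G_e$ with $e\ge1$ is an *element*, and $G_0$ is a finite sum of untrained elements. An element is of at least one of the following kinds.

- A *two-terminal* element is a function $g(x_a-x_b)$, where $g:\mathbb R\to\mathbb R$ is convex and $a,b$ are any two nodes.
- A *visible* element depends only on $(v,z)$. It is convex in $z$, and Lipschitz in $z$ uniformly in $v$.

The first kind covers every nondecreasing current-voltage relation $g'$. A linear resistor has $g(t)=t^2/2$. A two-terminal element with no hidden endpoint is visible.

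For $0\le e\le M$, choose $\ell_e$ so that $|G_e(x)-G_e(x')|\le\ell_e\|x-x'\|_\infty$ whenever $x,x'\in X$ have the same inputs. Set $\ell=(\sum_{e\ge1}\ell_e^2)^{1/2}$.

The intervals are no restriction for two-terminal elements whose energies are minimal at zero voltage drop. In that case, clipping all voltages to a common interval containing the data does not raise the energy. A positive lower limit $k_{\min}$ on the parameters is included by moving $k_{\min}\sum_eG_e$ into $G_0$.

**Coupled Learning (CL).** The free state $x_0$ is any minimizer of $G(\cdot\,;k)$ on $X$ subject to $P^\top x=v$. From now on $z=Q^\top x_0$, and $r=z-w$ is the error. For a nudge $\eta\in(0,1]$, the clamped state $x_\eta$ minimizes $G(\cdot\,;k)$ on $X$ subject to

$$P^\top x=v,\qquad Q^\top x=z-\eta r. \tag{2.2}$$

The case $\eta=1$ is the rule studied in [5, 6]. Minimizers need not be unique, for instance when some parameters vanish. We allow $x_\eta$ to be any minimizer with

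$$\|x_\eta-x_0\|_\infty\le\eta\|r\|_\infty. \tag{2.3}$$

By the next lemma, this holds automatically when the clamped minimizer is unique.

**Lemma 2.1.** *For every free state, some clamped minimizer satisfies (2.3).*

*Proof.* Let $x'$ be a clamped minimizer and let $\delta=\eta\|r\|_\infty$. Put $S(t)=\operatorname{sign}(t)(|t|-\delta)_+$ and $p_a=S(x'_a-x_{0,a})$. Then $p$ vanishes at the inputs and outputs. The states $x_0+p$ and $x'-p$ lie coordinatewise between $x_0$ and $x'$, so they belong to $X$.

Let $\Delta$ denote the drop across a two-terminal element. Since $S$ is nondecreasing and 1-Lipschitz, $\Delta p=\lambda(\Delta x'-\Delta x_0)$ for some $\lambda\in[0,1]$. Convexity gives

$$g(\Delta x_0+\Delta p)+g(\Delta x'-\Delta p)\le g(\Delta x_0)+g(\Delta x').$$

Visible elements are unaffected by $p$. Hence $G(x_0+p)+G(x'-p)\le G(x_0)+G(x')$. As $G(x_0+p)\ge G(x_0)$, the state $x'-p$ is a clamped minimizer, and it satisfies (2.3). ∎

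**Learning Dynamics.** At step $n$ the circuit is shown a finite batch of pairs $(v,w)$, and $\langle\cdot\rangle_n$ denotes the average over that batch. The batches are arbitrary and may depend on the past. For a learning rate $\alpha>0$, the update is

$$k^{(n+1)}=\big(k^{(n)}+\alpha u^{(n)}\big)_+,\qquad u^{(n)}_e=\frac1\eta\big\langle G_e(x_0)-G_e(x_\eta)\big\rangle_n. \tag{2.4}$$

The positive part is taken entrywise, so a parameter that reaches zero may grow again. This is the discrete form of the *reflecting rule* of [8]. We measure performance by the total error

$$E_T=\sum_{n=0}^{T-1}\big\langle\|r\|^2\big\rangle_n,\qquad T\ge1.$$

All results about (2.4) hold for every $k^{(0)}\ge0$, every $\alpha>0$ and every $\eta\in(0,1]$.

## 3. From Conservation to Convergence

### 3.1. Growth of the mass

A finite nudge, a finite step and untrained elements each break exact conservation. We need only an upper bound on the mass, and such a bound survives all three. It comes from the observation used for CL in [8], that clamping cannot lower the energy.

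**Lemma 3.1.** *We have $\|k^{(T)}\|\le\alpha B_T$, where*

$$B_T:=\Big(\frac{\|k^{(0)}\|^2}{\alpha^2}+\ell^2E_T+\frac{2\ell_0}{\alpha}\sqrt{TE_T}\Big)^{1/2}.$$

*In particular $B_T=O(\sqrt T)$, uniformly in $\eta$ and in the data.*

*Proof.* Since $G(x_\eta;k)\ge G(x_0;k)$, the bound (2.3) gives

$$k^{(n)}\cdot u^{(n)}\le\eta^{-1}\langle G_0(x_\eta)-G_0(x_0)\rangle_n\le\ell_0\langle\|r\|\rangle_n.$$

It also gives $|u_e^{(n)}|\le\ell_e\langle\|r\|\rangle_n$. Taking the positive part does not increase the norm, so

$$\|k^{(n+1)}\|^2\le\|k^{(n)}\|^2+2\alpha\ell_0\langle\|r\|\rangle_n+\alpha^2\ell^2\langle\|r\|^2\rangle_n.$$

Sum over $n$ and apply Cauchy–Schwarz. The last claim holds because $r$ is bounded. ∎

### 3.2. Comparison with a visible circuit

A *visible circuit* is a vector $\theta\in[0,\infty)^M$ supported on the visible elements. Its energy is

$$H(v,z)=\sum_e\theta_eG_e(v,z).$$

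The vector $\theta$ appears only in the analysis. The learning rule has no access to it.

**Theorem 3.2 (Comparison inequality).** *For every visible circuit $\theta$ and every sequence of batches,*

$$\sum_{n<T}\big\langle H(v,z)-H(v,w)\big\rangle_n\le\sum_{n<T}\Big\langle\frac{H(v,z)-H(v,z-\eta r)}{\eta}\Big\rangle_n\le\|\theta\|B_T. \tag{3.1}$$

*Proof.* The first inequality follows from the convexity of $H(v,\cdot)$, since $z-\eta r=(1-\eta)z+\eta w$. Because $\theta$ is visible, the middle expression equals $\sum_{n<T}\theta\cdot u^{(n)}$, whatever the hidden voltages are. By (2.4), $k^{(T)}\ge k^{(0)}+\alpha\sum_{n<T}u^{(n)}$ entrywise. Therefore

$$\alpha\sum_{n<T}\theta\cdot u^{(n)}\le\theta\cdot k^{(T)}\le\alpha\|\theta\|B_T.\qquad∎$$

The left side of (3.1) evaluates the outputs of the whole trained circuit in the energy of the visible one. If that energy is minimized at the targets, we obtain convergence.

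**Theorem 3.3 (Global convergence of CL).** *Suppose there are a visible circuit $\theta$ and $\mu>0$ such that*

$$H(v,\zeta)-H(v,w)\ge\frac\mu2\|\zeta-w\|^2 \tag{3.2}$$

*for every presented pair $(v,w)$ and every $\zeta\in Q^\top X$. If all elements are trained, so that $G_0=0$, then the parameters remain bounded and*

$$\sum_{n=0}^\infty\big\langle\|r\|^2\big\rangle_n\le\frac{4\|\theta\|\,\|k^{(0)}\|}{\mu\alpha}+\frac{4\ell^2\|\theta\|^2}{\mu^2}. \tag{3.3}$$

*In particular the error tends to zero. If untrained elements are present, then $E_T/T=O(T^{-2/3})$.*

*Proof.* By (3.1) and (3.2), $E_T\le2\|\theta\|B_T/\mu$. Hence

$$E_T\le a+b\sqrt{E_T}+c\,(TE_T)^{1/4},$$

where $a=2\|\theta\|\|k^{(0)}\|/(\mu\alpha)$, $b=2\ell\|\theta\|/\mu$ and $c=2\|\theta\|\sqrt{2\ell_0/\alpha}/\mu$. Using $b\sqrt{E_T}\le(b^2+E_T)/2$, we get

$$E_T\le2a+b^2+2c\,(TE_T)^{1/4}.$$

This implies $E_T=O(T^{1/3})$. If $G_0=0$, we may take $\ell_0=0$. Then $c=0$, which gives (3.3), and Lemma 3.1 bounds the parameters. ∎

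**Example 3.4 (Targets produced by a visible circuit).** Let the targets be the outputs of a visible circuit $\theta$. It may include nonlinear elements and elements between outputs. If it joins each output to some input by a linear resistor of conductance at least $\mu$, then $H(v,\cdot)$ is $\mu$-strongly convex and (3.2) holds. Any trainable hidden network may be attached, and (3.3) changes only through $\ell$ and $\|k^{(0)}\|$.

**Remark 3.5.** Suppose each batch is drawn independently from a fixed distribution on which (3.2) holds. Taking expectations in (3.3) shows that the expected errors on a fresh example are summable over $n$. Thus the test error tends to zero almost surely.

**Remark 3.6.** On a bare crossbar with one output, $z=\sum_jk_jv_j/\sum_jk_j$, and $u_j\to\langle r(z-v_j)\rangle$ as $\eta\to0$. Rule (2.4) then becomes the algorithm regret matching$^+$ [14], applied to the linearized losses $rv_j$. The conservation identity $k\cdot u=0$ is Blackwell's condition [12, 13].

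## 4. Applications of the Comparison

### 4.1. Convergence of CL and EP in linear circuits

We first return to the continuous-time, small-nudge setting of [8].

**Linear Circuits.** Every element is now a trainable linear resistor, and the graph is connected. The intervals $X_a$ play no role. We write $\kappa_e$ for the conductances and $\Delta_e$ for the drop across edge $e$. We assume that the circuit *contains the crossbar*: each output $i$ is joined to each input $j$ by a trainable linear resistor, with conductance $\kappa_{ij}$. The rest of the graph is arbitrary.

Fix any finite dataset, with average $\langle\cdot\rangle$, and let $\Phi=\frac12\langle\|r\|^2\rangle$. By the maximum principle, $z=A(\kappa)v$ for a *stochastic* matrix $A(\kappa)$, meaning that its entries are nonnegative and its rows sum to one. Every stochastic matrix is the map of a crossbar [8, Theorem 4.3]. Thus

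$$\Phi^*=\min_{A\text{ stochastic}}\tfrac12\big\langle\|Av-w\|^2\big\rangle$$

is the least loss of any linear circuit. We write $A^*$ for a minimizer.

For $q\in\mathbb R^O$, let $h(q)$ be the state of least energy that equals $0$ at the inputs and $q$ at the outputs. The Dirichlet-to-Neumann matrix $D$ is the symmetric matrix with $q\cdot Dq=\sum_e\kappa_e(\Delta_eh(q))^2$. The small-nudge updates are [7, 8]

$$u_e=\langle\Delta_ex_0\,\Delta_ey\rangle,\qquad y=h(r)\ \text{ for CL},\qquad y=h(D^{-1}r)\ \text{ for EP}. \tag{4.1}$$

The free state has no net current at the non-input nodes, and $y$ vanishes at the inputs. Summation by parts therefore gives the conservation identity $\sum_e\kappa_eu_e=0$.

For fixed $q$, we also have

$$\partial_{\kappa_e}(q\cdot z)=-\Delta_eh(D^{-1}q)\,\Delta_ex_0,\qquad\partial_{\kappa_e}(q\cdot Dq)=(\Delta_eh(q))^2. \tag{4.2}$$

For the first formula, differentiate Kirchhoff's law and pair the result with $h(D^{-1}q)$, which is the response to currents $q$ at the outputs. The second holds because $h(q)$ is a minimizer. In particular, $u=-\nabla\Phi$ for EP.

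**Vanishing Conductances.** A node *floats* if no path of positive conductances joins it to an input. Let $\Omega$ be the set of $\kappa\ge0$ for which no output floats. For $\kappa\in\Omega$, we define the quantities above after deleting the floating nodes. We set $u_e=0$ on a positive edge between floating nodes. Then $u_e$ is undefined only when $\kappa_e=0$ and an endpoint of $e$ floats. This is the difficulty raised in [8], and the following definition avoids it.

**Definition 4.1.** A *solution with floor* $\kappa_{\min}\ge0$ is a locally Lipschitz curve $\kappa:[0,\infty)\to\Omega$, with all entries at least $\kappa_{\min}$, such that for almost every $t$ and every $e$,

$$\dot\kappa_e=u_e\ \text{ if }\kappa_e>\kappa_{\min},\qquad\dot\kappa_e\ge u_e\ \text{ whenever $u_e$ is defined}.$$

We have $\dot\kappa_e=0$ for almost every $t$ at which $\kappa_e=\kappa_{\min}$. So a solution obeys the reflecting rule almost everywhere that the rule is defined. With floor zero, it conserves $\|\kappa\|$.

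A Lipschitz vector field projected onto a closed convex polyhedron generates a global flow [17]. For a positive floor, both fields (4.1) are smooth and bounded on $\{\kappa\ge\kappa_{\min}\}$, by the maximum principle and part (i) of the next lemma. A cutoff argument therefore gives solutions for all time. Existence with floor zero is part of Theorem 4.4.

For $m>0$, let $\Omega_m=\{\kappa\ge0:\sum_j\kappa_{ij}\ge m\text{ for all }i\}$. This is a closed convex subset of $\Omega$.

**Lemma 4.2.** *The following hold on $\Omega_m$.*

*(i) The eigenvalues of $D$ lie between $m$ and $2\sqrt M\|\kappa\|$.*

*(ii) If positive vectors $\kappa^n$ converge to $\kappa$, then $A$, $D$ and every $u_e$ that is defined at $\kappa$ converge to their values at $\kappa$.*

*(iii) The maps $A$ and $D$ are Lipschitz. Along a Lipschitz curve, their derivatives are given almost everywhere by the chain rule and (4.2), summed over the positive edges with non-floating endpoints.*

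*Proof.* (i) For the lower bound, keep only the crossbar edges in $q\cdot Dq$. For the upper bound, extend $q$ by zero to the other nodes. The resulting state has squared drops at most $2\|q\|^2$, and $\sum_e\kappa_e\le\sqrt M\|\kappa\|$.

(ii) The states $x_0$ and $h(q)$ are bounded by the maximum principle. Each limit point minimizes the limiting energy with the same boundary values. Such a minimizer is unique at the non-floating nodes and constant on each floating component. The claims follow.

(iii) By (i) and the maximum principle, the derivatives (4.2) are uniformly bounded at the positive points of $\Omega_m$. Convexity and (ii) give the Lipschitz bound on all of $\Omega_m$.

Let the curve be differentiable at $t>0$. Then $\dot\kappa_e(t)=0$ whenever $\kappa_e(t)=0$. For small $\tau$, the point $\kappa(t)+\tau\dot\kappa(t)$ therefore has the same zero entries as $\kappa(t)$. Along this segment, (4.2) applies to the circuit with its zero edges and floating nodes deleted. The segment differs from the curve by $o(\tau)$, so the Lipschitz bound completes the proof. ∎

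On a crossbar edge we have $u_{ij}=\langle y_i(z_i-v_j)\rangle$, where $y_i$ is the value of $y$ at output $i$. So for almost every $t$, every solution and every stochastic matrix $\theta$ satisfy

$$\sum_j\theta_{ij}\dot\kappa_{ij}\ge\big\langle y_i\,(z-\theta v)_i\big\rangle. \tag{4.3}$$

This is the continuous form of the comparison in Section 3. When $A^*$ has positive entries, we can move $\theta$ in a favorable direction and gain a stronger estimate.

**Lemma 4.3.** *Suppose all entries of $A^*$ are positive. Replacing each target $w$ by $A^*v$ changes neither $u$ nor $\Phi-\Phi^*$. After this replacement, put $\rho=\sqrt{2\Phi}$. There is $\gamma>0$, depending only on the data and $A^*$, such that every solution of CL or EP satisfies*

$$\|\dot\kappa\|\ge\frac\gamma\rho\,\big\langle Q^\top y\cdot r\big\rangle \tag{4.4}$$

*for almost every $t$ with $\rho>0$.*

*Proof.* Since $A^*$ is positive, its optimality gives $\langle(A^*v-w)_i\,(c\cdot v)\rangle=0$ for every vector $c$ with zero sum. Each drop $\Delta_ex_0$, and each entry of $(A(\kappa)-A^*)v$, is of the form $c\cdot v$. As $y$ is linear in $r$, the first claim follows.

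Let $W$ be the span of the vectors $v-\bar v\mathbf 1$, where $v$ ranges over the data and $\bar v$ is the mean of its entries. If $W=\{0\}$, then $\rho=0$ and there is nothing to prove. Otherwise there is $\sigma>0$ with $\langle(c\cdot v)^2\rangle\ge\sigma^2\|c\|^2$ for all $c\in W$.

Let $F$ be obtained by projecting the rows of $A(\kappa)-A^*$ onto $W$. The rows of $F$ sum to zero, $Fv=r$ on the data, and $\sigma\|F\|\le\rho$. With $a=\min_{ij}A^*_{ij}$, the matrix

$$\theta=A^*-\frac{a\sigma}{\rho}F$$

is therefore stochastic, and $z-\theta v=(1+a\sigma/\rho)\,r$. Sum (4.3) over $i$. Since $\|\theta\|\le\sqrt O$ and $\langle Q^\top y\cdot r\rangle\ge0$, we obtain (4.4) with $\gamma=a\sigma/\sqrt O$. ∎

**Theorem 4.4 (CL finds the best linear circuit).** *Consider any linear circuit containing the crossbar, any finite dataset and any positive $\kappa(0)$. Let $m=\min_{ij}\kappa_{ij}(0)$. Then CL has a solution with floor zero, and every such solution has the following properties.*

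*(a) No output is disconnected: $\sum_j\kappa_{ij}(t)\ge m$ for all $i$ and $t$.*

*(b) The loss converges to $\Phi^*$, and*

$$\int_0^\infty\big(\Phi(t)-\Phi^*\big)\,dt\le\sqrt O\,\|\kappa(0)\|.$$

*(c) If $A^*$ can be chosen with positive entries, then $\Phi(t)-\Phi^*$ decays exponentially and $\kappa(t)$ converges.*

*Proof.* Put $p_i=\sum_jA^*_{ij}\kappa_{ij}$ and $r^*=A^*v-w$. For a solution with any floor, (4.3) gives

$$\dot p_i\ge\big\langle r_i(r_i-r_i^*)\big\rangle\ge\tfrac12\big\langle r_i^2-(r_i^*)^2\big\rangle\ge0. \tag{4.5}$$

The last inequality holds because each row of $A^*$ separately minimizes the loss of its output. Hence $\sum_j\kappa_{ij}\ge p_i\ge p_i(0)\ge m$. This proves (a).

For existence, take solutions whose positive floors tend to zero. They lie in $\Omega_m$, and the maximum principle bounds their speeds uniformly. A subsequence converges locally uniformly to a Lipschitz curve $\kappa$ in $\Omega_m$. If $u_e$ is defined at $\kappa(t_0)$, it is defined at all nearby times. Lemma 4.2(ii) and dominated convergence then give

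$$\kappa_e(t_2)-\kappa_e(t_1)\ge\int_{t_1}^{t_2}u_e\,dt$$

for $t_1<t_2$ near $t_0$, with equality if $\kappa_e(t_0)>0$. So the limit is a solution with floor zero.

Summing (4.5) over $i$ and using conservation, we find

$$\int_0^t(\Phi-\Phi^*)\le\sum_ip_i(t)\le\|A^*\|\,\|\kappa(t)\|\le\sqrt O\,\|\kappa(0)\|.$$

The speed is bounded, so the nonnegative integrand is Lipschitz in time by Lemma 4.2(iii). It therefore tends to zero, which proves (b).

For (c), make the replacement in Lemma 4.3. Then (4.4) reads $\|\dot\kappa\|\ge\gamma\rho$. We use the weighted loss $\Psi=\frac12\langle r\cdot Dr\rangle$, as in the local analysis of [7]. By Lemma 4.2(i),

$$m\Phi\le\Psi\le2\sqrt M\|\kappa(0)\|\,\Phi.$$

By Lemma 4.2(iii) and the bound $|\Delta_ey|\le2\|r\|$,

$$\dot\Psi=\sum_e\dot\kappa_e\Big(-u_e+\tfrac12\big\langle(\Delta_ey)^2\big\rangle\Big)\le-\|\dot\kappa\|^2+2\sqrt M\rho^2\|\dot\kappa\|.$$

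Since $\rho\to0$ by (b), we eventually have $2\sqrt M\rho^2\le\gamma\rho/2\le\|\dot\kappa\|/2$. From then on,

$$\dot\Psi\le-\tfrac12\|\dot\kappa\|^2\le-\gamma^2\Phi\le-\frac{\gamma^2}{2\sqrt M\|\kappa(0)\|}\,\Psi.$$

Thus $\Psi$ and $\Phi$ decay exponentially. Finally, $\|\dot\kappa\|=O(\rho)$ is integrable, so $\kappa(t)$ converges. ∎

The hypothesis of (c) holds for a single example whose targets lie strictly between the smallest and largest inputs. This is the case treated for the bare crossbar in [8]. For EP we have the following counterpart.

**Theorem 4.5 (Convergence of EP).** *Consider any linear circuit containing the crossbar, and a solution of EP with a positive floor. If $A^*$ can be chosen with positive entries, then $\kappa(t)$ converges and*

$$\Phi(t)-\Phi^*\le\big(\Phi(0)-\Phi^*\big)e^{-\lambda t},$$

*where $\lambda>0$ does not depend on the floor. If $\Phi^*=0$, then $\Phi(t)\to0$ without any positivity assumption on $A^*$.*

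*Proof.* We have $\dot\Phi=-\|\dot\kappa\|^2$. By Lemma 4.2(i), $\langle Q^\top y\cdot r\rangle\ge\Phi/(\sqrt M\|\kappa\|)$.

In the first case, apply Lemma 4.3. It gives $\|\dot\kappa\|\ge c\rho/\|\kappa\|$ with $c=\gamma/(2\sqrt M)$. If $\rho$ reaches zero, the solution stops. Until then,

$$-\dot\rho=\frac{\|\dot\kappa\|^2}{\rho}\ge c\,\frac{\|\dot\kappa\|}{\|\kappa\|}\ge c\,\frac{d}{dt}\log\|\kappa\|.$$

Hence $\|\kappa(t)\|\le\Lambda:=\|\kappa(0)\|e^{\rho(0)/c}$. It follows that $\dot\Phi\le-2c^2\Phi/\Lambda^2$, and that the trajectory has length at most $\Lambda\rho(0)/c$.

In the second case, (4.3) with $\theta=A^*$ gives $\sqrt O\|\dot\kappa\|\ge\Phi/(\sqrt M\|\kappa\|)$. So $\dot\Phi\le-\Phi^2/(OM\|\kappa\|^2)$. By Cauchy–Schwarz, $\|\kappa(t)\|\le\|\kappa(0)\|+\sqrt{t\,\Phi(0)}$. Thus $\int_0^\infty\|\kappa\|^{-2}dt=\infty$, which forces $\Phi\to0$. ∎

### 4.2. A circuit that learns every passive map

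The crossbar represents every linear circuit. We now build a circuit that plays the same role for nonlinear circuits, and train it by the discrete rule (2.4).

Let $V\subseteq[0,1]^I$. We call $f:V\to[0,1]^O$ a *passive map* if

$$f_i(v)-f_i(v')\le\max_j\,(v_j-v'_j)\qquad\text{for all }v,v'\in V\text{ and all }i. \tag{4.6}$$

The input-output map of a circuit of strictly monotone two-terminal elements is nondecreasing and commutes with adding a constant to all voltages [6]. These two properties imply (4.6), since $v\le v'+\max_j(v_j-v_j')\mathbf 1$. Maps with these properties are known to be suprema of functions $\min_j(v_j+b_j)$ [18], and min-max formulas also underlie the construction in [6]. We realize each such function by one visible element with one trainable parameter.

**The Diode Array.** Add two supply nodes, held at $2$ and $-1$ and not counted in $I$. Let each output range over $[-1,2]$. Let $\varepsilon$ be the reciprocal of a positive integer, and put $\Gamma=\varepsilon\mathbb Z\cap[-2,2]$. For $b\in\Gamma^I$, define

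$$\varphi_b(v)=\min_j(v_j+b_j),\qquad\psi_b(v)=\max_j(v_j+b_j).$$

The *pull-up gate* $(i,b)$ has one internal node, joined to the upper supply by a trainable linear resistor. An ideal diode to output $i$ keeps this node at or below $z_i$. For each $j$, an ideal diode in series with a fixed voltage source keeps it at or below $v_j+b_j$. The node therefore settles at $\min(z_i,\varphi_b(v))$ for every positive conductance, and we assign it the same value at conductance zero. The *pull-down gate* $(i,b)$ uses the lower supply and reversed diodes.

The energies of the two gates per unit conductance are

$$G^+_{i,b}=\tfrac12\big(2-\min(z_i,\varphi_b(v))\big)^2,\qquad G^-_{i,b}=\tfrac12\big(1+\max(z_i,\psi_b(v))\big)^2.$$

Both are convex and 3-Lipschitz in $z_i\in[-1,2]$, so they are visible elements. The *diode array of mesh $\varepsilon$* consists of all $2O|\Gamma|^I$ gates.

**Theorem 4.6 (Universal learning).** *Train any circuit containing the diode array of mesh $\varepsilon$ by (2.4). There is a constant $C$, depending only on the circuit, $k^{(0)}$ and $\alpha$, such that the following hold for every passive map $f$ and every sequence of inputs in its domain.*

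*(a) If the targets are $w=f(v)$, then*

$$\frac1T\sum_{n<T}\big\langle\|z-f(v)\|_\infty\big\rangle_n\le\varepsilon+\frac C{\sqrt T}.$$

*(b) Suppose the targets are random points of $[0,1]^O$, with conditional mean $f(v)$ given the past and the current inputs and free states. Then*

$$\mathbb E\,\frac1T\sum_{n<T}\big\langle\|z-f(v)\|_\infty\big\rangle_n\le4\varepsilon+20\Big(IO(\eta+\varepsilon)+\frac C{\sqrt T}\Big)^{1/(I+1)}.$$

*Proof.* Select the pull-up gates with $\varphi_b\le f_i$ on $V$ and the pull-down gates with $\psi_b\ge f_i$ on $V$. Let $\theta$ equal one on the selected gates and zero elsewhere. By Lemma 3.1, we may fix $C$ with $\|\theta\|B_T\le\sqrt MB_T\le C\sqrt T$.

Fix $v\in V$. The energy of each selected gate is minimal at $z_i=f_i(v)$. A selected pull-up gate has slope at most $-1$ for $z_i<\varphi_b(v)\le1$. Its energy therefore exceeds its minimum by at least $(\varphi_b(v)-z_i)_+$. In the same way, a selected pull-down gate exceeds its minimum by at least $(z_i-\psi_b(v))_+$.

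Let $s=\|z-f(v)\|_\infty\le2$, and suppose that $s=f_i(v)-z_i$ for some $i$. The other sign is handled symmetrically by the pull-down gates. Every pull-up gate with $b_j\le f_i(v)-v_j$ for all $j$ is selected. Indeed, for $v'\in V$, condition (4.6) gives

$$\varphi_b(v')\le f_i(v)-\max_j(v_j-v_j')\le f_i(v').$$

Rounding each $f_i(v)-v_j$ down to $\Gamma$ gives a selected gate with $\varphi_b(v)\ge f_i(v)-\varepsilon$. Hence

$$H(v,z)-H(v,f(v))\ge s-\varepsilon. \tag{4.7}$$

Theorem 3.2 now proves (a).

For (b) we count more gates. Put $J=|\Gamma|^I$, and note that $4/\varepsilon\le|\Gamma|\le5/\varepsilon$. Suppose $s\ge4\varepsilon$. Each interval $[f_i(v)-v_j-s/2,\ f_i(v)-v_j]$ lies in $[-2,2]$ and contains at least $s/(4\varepsilon)\ge s|\Gamma|/20$ points of $\Gamma$. Every $b$ with entries in these intervals gives a selected gate with $\varphi_b(v)-z_i\ge s/2$. So, for all $s$,

$$H(v,z)-H(v,f(v))\ge10J\Big(\frac{(s-4\varepsilon)_+}{20}\Big)^{I+1}. \tag{4.8}$$

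It remains to estimate the effect of the noise. The function $H(v,\cdot)$ is a sum of convex functions of the separate outputs. The derivative of each is piecewise linear with slope at most $2J$, and each gate contributes at most one jump, of size at most $3$.

If $\varphi_b(v)$ lies in a given interval of length $\eta$, then so does some $v_j+b_j$. This happens for at most

$$I(\eta/\varepsilon+1)|\Gamma|^{I-1}\le I(\eta+\varepsilon)J/4$$

values of $b$, and the same bound holds for $\psi_b$. On such an interval, each derivative therefore varies by at most

$$2J\eta+\tfrac32I(\eta+\varepsilon)J\le4I(\eta+\varepsilon)J.$$

Write $z-\eta r=z'+\eta\xi$, where $z'=(1-\eta)z+\eta f(v)$ and $\xi=w-f(v)$. Let $q$ be a vector of one-sided partial derivatives of $H(v,\cdot)$ at $z'$. Since $\|\xi\|_\infty\le1$,

$$H(v,z-\eta r)\le H(v,z')+\eta\,q\cdot\xi+4\eta IO(\eta+\varepsilon)J.$$

The term $q\cdot\xi$ has conditional mean zero. By convexity, $H(v,z)-H(v,z')\ge\eta\,[H(v,z)-H(v,f(v))]$. Take expectations in the second inequality of (3.1) and use (4.8). This gives

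$$\mathbb E\,\frac1T\sum_{n<T}\Big\langle\Big(\frac{(s-4\varepsilon)_+}{20}\Big)^{I+1}\Big\rangle_n\le\frac{4IO(\eta+\varepsilon)}{10}+\frac{C}{10J\sqrt T}.$$

Jensen's inequality yields (b). ∎

**Example 4.7 (Lipschitz and Boolean functions).** Supply each signal together with its complement, so that the inputs are $(v,\mathbf 1-v)$. Then (4.6) says exactly that $f$ is 1-Lipschitz in the maximum norm, and monotonicity is no longer required. Every Boolean function on $\{0,1\}^d$ qualifies, including XOR.

For Boolean data no rounding is needed in (4.7), so its right side improves to $s\ge\|r\|^2/(2O)$. Theorem 3.3 then applies with $\mu=1/O$. If $G_0=0$, the total squared error is finite, and a thresholded output makes only finitely many mistakes when examples are shown one at a time.

**Remark 4.8.** The size of the array is exponential in $I$. If $f$ depends on only $d$ of the inputs, which need not be known, it is enough to include an array for each set of $d$ inputs. The proof applies to the correct array and treats the others as part of the surrounding circuit. For fixed $d$, the size is polynomial in $I$ and $1/\varepsilon$.

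### 4.3. Practical implications for nudging and design

**Finite nudging on inconsistent data.** In the simulations of [8], a positive nudge shrinks the conductances until the task fails. Under (2.4) vanished edges can regrow, and the cost of this drift is then at most a factor of two in root-mean-square error.

**Theorem 4.9 (The cost of a finite nudge).** *Train any circuit containing the crossbar, linear or not, by (2.4) on any sequence of batches. Let $E_T^*$ be the least total error of a fixed linear circuit on the first $T$ batches. If $G_0=0$, then*

$$\sqrt{\frac{E_T}{T}}\le\frac1{1-\eta/2}\sqrt{\frac{E_T^*}{T}}+\frac{2\ell\sqrt O+\big(2\sqrt O\,\|k^{(0)}\|/\alpha\big)^{1/2}}{\sqrt T}.$$

*With untrained elements, the same holds with remainder $O(T^{-1/4})$. The factor $(1-\eta/2)^{-1}$ cannot be lowered.*

*Proof.* Let $A$ be a stochastic matrix attaining $E_T^*$, and take $\theta=A$ on the crossbar. Up to a function of $v$, we have $H(v,z)=\frac12\|z-Av\|^2$. Therefore

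$$\frac{H(v,z)-H(v,z-\eta r)}{\eta}=\Big(1-\frac\eta2\Big)\|r\|^2-r\cdot(Av-w).$$

Theorem 3.2 and Cauchy–Schwarz give

$$(1-\eta/2)E_T\le\sqrt{E_TE_T^*}+\sqrt O\,B_T.$$

We have $B_T\le\|k^{(0)}\|/\alpha+\ell\sqrt{E_T}$ if $G_0=0$, and $B_T=O(\sqrt T)$ in general. Both bounds follow, because $1-\eta/2\ge\frac12$ and because $t^2\le bt+a$ implies $t\le b+\sqrt a$ for $a,b\ge0$.

For sharpness, take a voltage divider with inputs $1$ and $0$, target $w=\frac12-\frac1\eta$, and $k^{(0)}=0$. The output $z=\frac12$ is a free state, and it is the only one if both conductances have the same positive lower limit. Then $r=1/\eta$, and the two updates $r(z-v_j)-\eta r^2/2$ equal $-1/\eta$ and $0$. The circuit never moves. The best linear circuit has output $0$ and error $(1-\eta/2)/\eta$. ∎

**Choice of learning rule.** CL is often regarded as an approximation to gradient descent. On circuits containing the crossbar, it can succeed where gradient descent fails. The two examples below use the flows of Subsection 4.1 with floor zero.

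**Example 4.10 (EP can be trapped).** Take inputs at $1$ and $0$ and two outputs with targets $w=(2,\frac12)$. The circuit is the crossbar together with an edge between the outputs. Give that edge conductance $2$, the two edges to the upper input conductance $1$, and the two edges to ground conductance $0$. Then

$$z=(1,1),\qquad r=\big(-1,\tfrac12\big),\qquad D=\begin{pmatrix}3&-2\\-2&3\end{pmatrix},\qquad D^{-1}r=\big(-\tfrac25,-\tfrac1{10}\big).$$

The EP updates of the ground edges are $-\frac25$ and $-\frac1{10}$. The field is smooth near this point. From every sufficiently close initial condition, both ground edges therefore vanish in a short time, while the other edges move only slightly. After that $z=(1,1)$ and nothing moves.

Thus EP stops at $\Phi=\frac58$ for an open set of positive initial conditions. By Theorem 4.4, CL converges to $\Phi^*=\frac12$ from all of them.

**Choice of edges.** It is not enough that the circuit as a whole can solve the task.

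**Example 4.11 (One missing edge).** Take inputs at $0$, $\frac12$ and $1$, one hidden node and one output with target $\frac14$. Join the output to the inputs at $\frac12$ and $1$ and to the hidden node. Join the hidden node to the inputs at $0$ and $1$. Only one crossbar edge is missing. Positive conductances produce every output in $(0,1)$, so the target is attainable.

Give the five edges, in the order listed, the conductances $1,0,0,1,3$. The output is then at $\frac12$ and the hidden node at $\frac34$. For both CL and EP, the two zero edges have updates $-\frac18$ and $-\frac1{16}$. As in Example 4.10, they vanish in a short time from every nearby initial condition. After that, the remaining output edge has no voltage drop and $y$ vanishes at the hidden node. Training stops with error $\frac14$.

## 5. Discussion

We have shown that the conservation law of [8], weakened to an inequality, gives global convergence without convexity. CL solves every task that has a nondegenerate visible solution, whatever trainable network surrounds it and however the learning rate and nudge are chosen (Theorem 3.3). This suggests a design rule: include a visible subcircuit rich enough for the task, and let vanished conductances regrow. The crossbar is rich enough for all linear circuits (Theorems 4.4 and 4.9), and the diode array for all passive ones (Theorem 4.6). For the CL flow on linear circuits containing the crossbar, Theorem 4.4 also answers the questions of [8] about disconnection and the existence of the reflecting dynamics.

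These results have limits. First, they show that trained hidden nodes cannot prevent convergence, but not that they discover useful features. Example 4.11 shows that a theorem of that kind needs further assumptions on the graph or the initialization. Second, the universal circuit uses ideal diodes, and we have not treated gates made from real ones. Third, we impose no upper limit on the parameters, although a sufficiently high limit is never reached in the settings where we prove that they stay bounded. Finally, our results for EP concern only linear circuits. We do not know whether Theorem 3.3 has a counterpart for EP in nonlinear circuits with several outputs.
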